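# Complete Dictionary Recovery in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=A_0X_0$, where $A_0\in\mathbb R^{n\times n}$ is invertible and $X_0\in\mathbb R^{n\times p}$ has i.i.d. Bernoulli–Gaussian entries with rate $\theta$. Sun, Qu and Wright proved that both factors can be found in polynomial time when $\theta<1/3$. We study what that polynomial must be. For every fixed $\theta\in(0,1)$, every invertible $A_0$ and all $p\ge C_\theta n^2$, we recover the factors exactly with $pn^{\omega-1+o(1)}$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. At $p\asymp n^2$ this is $O(n^{3.38})$, on an input of size $\Theta(n^3)$.

Conversely, up to a factor $O(\log^2p)$, every algebraic algorithm for exact recovery needs as many operations as the tensor rank of the $n\times n$ by $n\times p$ matrix product. This holds even if $A_0$ is orthogonal and the support of $X_0$ is revealed. The two bounds have the same exponent whenever $p\ge n^{\omega}$. The algorithm compresses the fourth moments of the data into $O(\log n)$ quadratic forms and finds all rows of $X_0$ from them simultaneously.

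## I. Introduction

Provable algorithms for dictionary learning now come in several forms: linear programming [2], [3], sum-of-squares and spectral methods [4]–[7], and nonconvex descent [1], [8]. When a constant fraction of the coefficients is nonzero, their proven running times are far above those of good heuristics. The $\ell^4$ iteration of [9], for example, appears to need only a few dozen multiplications of the data by a square matrix. This paper shows that a cost of this kind is provably sufficient for complete dictionaries, and that one such multiplication is essentially necessary.

We work in the complete dictionary recovery setting of Sun, Qu and Wright [1]. One observes $Y=A_0X_0$ with $A_0$ invertible and $[X_0]_{ij}=\Omega_{ij}G_{ij}$, where all $\Omega_{ij}\sim\mathrm{Ber}(\theta)$ and $G_{ij}\sim\mathcal N(0,1)$ are independent. We call this the BG model. *Exact recovery* means returning $\Pi DX_0$ and $A_0D^{-1}\Pi^*$ for some permutation matrix $\Pi$ and invertible diagonal $D$.

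The main theorem of [1] (Theorem III.3 there) achieves exact recovery for $\theta<1/3$. For fixed $\theta$, and up to logarithms, it requires $n^9\kappa^8(A_0)$ samples, where $\kappa$ is the condition number. Its iteration bound is $n^{13}$ trust-region steps for each row. We replace this by $O(n^2)$ samples and $n^{\omega+1+o(1)}$ operations in total, for every fixed $\theta<1$ and with no dependence on $\kappa(A_0)$.

To see where the saving comes from, let $x$ be a column of $X_0$, and let $\mathcal D(M)$ be the diagonal part of a symmetric matrix $M$. From $\mathbb Ex_i^2=\theta$ and $\mathbb Ex_i^4=3\theta$ one gets
$$\mathbb E\big[(x^*Mx-\theta\operatorname{tr}M)(xx^*-\theta I)\big]=2\theta^2M+3\theta(1-\theta)\,\mathcal D(M).\tag{I.1}$$
So whitened data can project any $M$ onto the matrices that are diagonal in the hidden basis, at the price of two matrix products.

A basis of this space would take $n$ projections. We compute only $K=O(\log n)$ random elements $M_1,\dots,M_K$. Their diagonals give each hidden direction a random label in $\mathbb R^K$, and $n$ such labels are already nearly orthogonal. As a result, $K^{-1}\sum_t(q^*M_tq)^2$ approximates $\|q\|_4^4$, in the hidden basis, over the whole sphere. This model is small enough to run $n^2$ searches on it at once, and together they find every direction.

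Section II carries out this plan. Section III makes the answer exact (Theorem III.1), proves the lower bound (Theorem III.4), and compares the two (Corollary III.5).

### A. Prior Arts and Connections

For $\theta=O(n^{-1/2})$, linear programming recovers the dictionary from $O(n\log n)$ samples [2], [3]. The table lists the closest results for constant $\theta$, with logarithms suppressed in the first four rows.

| Work | Dictionary | Output | Samples | Cost |
|---|---|---|---|---|
| Sun–Qu–Wright [1] | invertible | exact | $n^9\kappa^8$ | $n^{13}$ steps per row |
| Bai–Jiang–Sun [8] | orthogonal | approximate | $n^4$ | $n^5$ passes over the data |
| Schramm–Steurer [6] | orthogonal | approximate | polynomial | about $n^5$, given the moment tensor |
| Auddy–Yuan [10] | invertible | approximate | $n^2$ | polynomial |
| This paper | invertible | exact | $n^2$ | $n^{\omega+1+o(1)}$ in total |

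The result of [10] concerns independent component analysis (ICA), so the sample order $n^2$ was already known for approximate recovery. Low-degree lower bounds for related models [10], [11] suggest that efficient algorithms need this many samples. Our contribution is the running time and its converse. Each earlier method in the table takes $\Omega(n^4)$ operations, because it either writes down a fourth-order tensor or makes a separate pass through at least $n^2$ samples for each row.

Vempala and Xiao [12] state a nearly linear sample bound for approximate ICA with orthogonal mixing. As we understand their method, it divides by the characteristic function at frequencies of squared norm $n/\mathrm{polylog}\,n$. That quantity is superpolynomially small for BG data, and we could not extract a guarantee for the present model from their result.

Several of our ingredients are borrowed.

- The cumulant operator behind (I.1), and the joint diagonalization of its leading eigenmatrices, are due to Cardoso and Souloumiac [13].
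- Applying moment operators implicitly for speed follows [14].
- Isolating a component by a random Gaussian contraction follows [5], [6]. Denoising the moments before contracting them appears in [10].
- Our local step descends a Huber version of the objective in [1]. Huber losses and geometrically shrinking steps on the sphere were used in [15].
- The lower bound uses Strassen's Taylor expansion argument [16], [17].

To our knowledge, the logarithmic sketch with simultaneous search is new, as is the reduction from matrix multiplication to dictionary recovery.

### B. Notations, and Model of Computation

We write $(\cdot)^*$ for transposition and $\|\cdot\|$ for Euclidean and operator norms. The space $\mathrm{Sym}_n$ of symmetric matrices carries the Frobenius inner product. This inner product defines its standard Gaussian law and the norms of operators on it. We put $\|\xi\|_{\psi_1}\doteq\inf\{b>0:\mathbb Ee^{|\xi|/b}\le2\}$. The letters $C,c$ denote positive absolute constants whose values may change.

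Algorithms are given $\theta$ and use exact real arithmetic. Each use of $+,-,\times,\div,\sqrt{\cdot}$, each sign test, each Gaussian draw and each output entry costs one operation. Cost is measured in the worst case, and an undefined operation counts as failure. Once its random draws are fixed, an algorithm is a finite computation tree with real constants.

We use three cost functions.

- $\mathsf M(n,p)\ge np$, nondecreasing in $p$, bounds the cost of an $n\times n$ by $n\times p$ product and of an $n\times p$ by $p\times n$ product.
- $\mathsf N(n)$ bounds the cost of multiplying two $n\times n$ matrices or inverting a positive definite one.
- $\mathsf R(n,p)$ is the rank of the trilinear form $\langle V,BZ\rangle$, with $B\in\mathbb R^{n\times n}$ and $Z,V\in\mathbb R^{n\times p}$. This is the least number of products of three linear forms, one in each argument, that sum to it.

For $a\ge1$, the rectangular exponent is defined by $\mathsf R(n,\lceil n^a\rceil)=n^{\omega(a)+o(1)}$, and $\omega=\omega(1)$. It is standard [17], [18] that one may take $\mathsf M(n,\lceil n^a\rceil)=n^{\omega(a)+o(1)}$ and $\mathsf N(n)=n^{\omega+o(1)}$, and that
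$$a+1\le\omega(a)\le\omega+a-1.$$
It is known that $\omega<2.372$ and $\omega(2)<3.251$ [19]. A recent preprint [20] announces $\omega\le9/4$, which would lower our exponent $\omega+1$ to at most $3.25$. We do not rely on it.

## II. Finding All Target Directions via a Logarithmic Sketch

### A. Some Basic Facts about the Preconditioned Data

Let $C_0$ be a sufficiently large absolute constant, and set
$$\delta\doteq\theta(1-\theta),\quad m\doteq\lceil C_0n^2/\delta^2\rceil,\quad K\doteq\lceil C_0\log n\rceil,\quad\eta\doteq C_0^{-1/2},\quad\alpha\doteq10^{-6}.$$
For the upper bounds we assume $\delta\ge1/n$ and $p\ge2m$. In bounds of the form $C\eta$, the constant $C$ does not depend on $C_0$, so such bounds can be made smaller than $\alpha$. Our failure probabilities have the form $Cn^{-10}$, so we may assume that $n$ exceeds any given constant. In particular,
$$n/\sqrt m\le\eta\delta,\qquad m\le n^5.\tag{II.1}$$

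The algorithm learns from two blocks of columns, $J_1=\{1,\dots,m\}$ and $J_2=\{m+1,\dots,2m\}$. Compute the Cholesky factorization $\frac1{\theta m}\sum_{j\in J_1}y_jy_j^*=LL^*$, and put $\bar y_j\doteq L^{-1}y_j$. For the analysis, define
$$H\doteq\Big(\frac1{\theta m}\sum_{j\in J_1}x_jx_j^*\Big)^{-1/2}.$$
Then $LL^*=A_0H^{-2}A_0^*$. Hence $U\doteq L^{-1}A_0H^{-1}$ is orthogonal, and
$$\bar y_j=UHx_j.\tag{II.2}$$
The dictionary now enters only through a rotation.

For $b=1,2$, define a self-adjoint operator on $\mathrm{Sym}_n$ by
$$\mathcal T_b(M)\doteq\frac1{3\delta}\Big[\frac1m\sum_{j\in J_b}(\bar y_j^*M\bar y_j-\theta\operatorname{tr}M)(\bar y_j\bar y_j^*-\theta I)-2\theta^2M\Big].$$
One matrix product gives all the vectors $M\bar y_j$, and a second gives the weighted sum. So an application of $\mathcal T_b$ costs $O(\mathsf M(n,m))$.

### B. The Sketching Algorithm over the Sphere

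We use a polynomial filter and a clipping function. With $r\doteq\lceil\log n\rceil$, they are
$$\phi(s)\doteq\sum_{k=r+1}^{2r+1}\binom{2r+1}ks^k(1-s)^{2r+1-k},\qquad\psi_\mu(s)\doteq\max\{-\mu,\min\{s,\mu\}\}.$$
Given a target accuracy $\varepsilon\in(0,1)$, the algorithm takes four steps after preconditioning.

1. **Sketch.** Draw independent standard Gaussians $G_1,\dots,G_K\in\mathrm{Sym}_n$. Compute $M_t\doteq\mathcal S(G_t)$, where $\mathcal S\doteq\mathcal T_2\,\phi(\mathcal T_1)$.

2. **Search.** Run $n^2$ independent trials. Each trial draws $z\sim\mathcal N(0,I_K)$ and $v_0\sim\mathcal N(0,I_n)$. It multiplies $v_0$ by
$$M(z)\doteq K^{-1/2}\textstyle\sum_tz_tM_t$$
a total of $\lceil20\log n\rceil$ times, and normalizes the result to a unit vector $v$.

3. **Select.** Give each result the label $s(v)\doteq K^{-1/2}(v^*M_tv)_{t\le K}$. Scan the results in order. Keep $v$ if $\|s(v)\|^2\ge1-5\alpha$ and $\langle s(v),s(v')\rangle<1/2$ for every $v'$ already kept. Stop when $n$ vectors have been kept, and fail if there are fewer.

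4. **Descend.** For $l=0,\dots,\lceil\log_2(n/\varepsilon)\rceil$, put $\mu=0.03\cdot2^{-l}$ and replace each kept vector $q$ by the normalization of
$$q-\frac1{\delta m}(I-qq^*)\sum_{j\in J_1}\psi_\mu(q^*\bar y_j)\,\bar y_j.\tag{II.3}$$

The output is $W\doteq Q^*L^{-1}$, where the columns of $Q$ are the $n$ final vectors.

### C. Main Convergence Result

**Theorem II.1 (Simultaneous convergence).** *Suppose $A_0$ is invertible, $\delta\ge1/n$ and $p\ge2m$. The algorithm costs*
$$O\big(\log^2n+\log(1/\varepsilon)\big)\,\mathsf M(n,m).$$
*With probability at least $1-Cn^{-10}$, its output satisfies*
$$\|WA_0-\Pi D\|\le\varepsilon$$
*for a permutation matrix $\Pi$ and a diagonal $D$ with all $|D_{ii}|\in[1/2,2]$.*

### D. Proof of Convergence

Steps 1–4 commute with rotations, and their random inputs have rotation-invariant laws. Conditioning on $X_0$, we may therefore take $U=I$ in (II.2). The target directions are then
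$$q_\star^i\doteq H^{-1}e_i/\|H^{-1}e_i\|,\qquad i\in[n].$$

The first lemma collects what we need from the first block. For $u\in\mathbb R^n$, put
$$F_\mu(u)\doteq\frac1m\sum_{j\in J_1}\psi_\mu(u^*x_j)x_j,\qquad\bar F_\mu(u)\doteq\mathbb E_x[\psi_\mu(u^*x)x].$$

**Lemma II.2.** *With probability at least $1-Ce^{-cn}$, the following hold.*

*(a) $H$ is well defined, and $h\doteq\|H-I\|\le C\eta\delta/(\theta\sqrt n)\le C/\sqrt n$.*

*(b) $\|\mathcal T_1-\mathcal D\|\le C\eta$.*

*(c) $\|F_\mu(u)-\bar F_\mu(u)\|\le C\mu\delta\sqrt{(\log n)/n}$ for all $u\in\mathbb R^n$ and $\mu>0$.*

*Proof.* See Section V-A. ∎

From now on we fix a first block with these properties. Part (b) controls errors only in Frobenius norm, which could leave a few directions badly corrupted. One application of the independent operator $\mathcal T_2$ gives control in operator norm.

**Lemma II.3.** *Fix $M\in\mathrm{Sym}_n$ with $\|M\|_F\le5\sqrt n$. With probability at least $1-n^{-21}$ over the second block, $\|\mathcal T_2(M)-\mathcal D(M)\|\le C\eta$.*

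*Proof.* See Section V-B. ∎

A standard Gaussian matrix has Frobenius norm of order $n$. The filter reduces this to order $\sqrt n$ while nearly preserving the law of the diagonal.

**Proposition II.4.** *Let $g(G)\in\mathbb R^n$ be the diagonal of $\phi(\mathcal T_1)(G)$. If $G$ is standard Gaussian and independent of the data, then $g(G)$ is centered Gaussian, and its covariance is within $C\eta$ of $I$ in operator norm. Moreover, with probability at least $1-n^{-20}$ over $G$ and the second block,*
$$\|\mathcal S(G)-\operatorname{Diag}g(G)\|\le\alpha.$$

*Proof.* For $|s|\le0.01$ we have $|\phi(s)|\le4^r(0.01)^{r+1}(1.01)^r\le n^{-3}$. Also $\phi(1-s)=1-\phi(s)$.

By Lemma II.2(b) and Weyl's inequality, $\mathcal T_1$ has $n$ eigenvalues within $C\eta$ of $1$, and all others are within $C\eta$ of $0$. Hence $\Phi\doteq\phi(\mathcal T_1)$ satisfies $\|\Phi-\mathcal T_1\|\le C\eta+n^{-3}$, and
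$$\|\Phi-\mathcal D\|\le C\eta,\qquad\operatorname{tr}\Phi^2\le2n.$$
For unit $w$, the variance of $\langle g(G),w\rangle$ is $\|\Phi(\operatorname{Diag}w)\|_F^2=1\pm C\eta$. This proves the first claim.

The map $G\mapsto\|\Phi(G)\|_F$ is $2$-Lipschitz and has mean at most $\sqrt{2n}$. By Gaussian concentration, $\|\Phi(G)\|_F\le5\sqrt n$ except with probability $e^{-n}$. Now condition on $G$ and apply Lemma II.3. ∎

Next we show that $K$ such matrices locate every direction.

**Proposition II.5.** *With probability at least $1-Cn^{-18}$, Step 3 keeps $n$ vectors. After reordering and sign changes, the $i$-th is within $0.005$ of $e_i$.*

*Proof.* Put $\gamma_i\doteq K^{-1/2}(g_i(G_t))_{t\le K}\in\mathbb R^K$. Outside an event of probability $Cn^{-18}$, we have
$$|\langle\gamma_i,\gamma_k\rangle-\mathbb 1_{i=k}|\le\alpha\quad\text{for all }i,k,\tag{II.4}$$
$$\|M_t-\operatorname{Diag}g(G_t)\|\le\alpha\quad\text{for all }t,\tag{II.5}$$
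$$\big\|M(z)-\operatorname{Diag}\big(\langle z,\gamma_k\rangle\big)_{k\le n}\big\|\le2\alpha\quad\text{in every trial}.\tag{II.6}$$

For (II.4), note that $\langle\gamma_i,\gamma_k\rangle$ averages $K$ independent terms of bounded $\psi_1$ norm, whose mean is $\mathbb 1_{i=k}\pm C\eta$. By Lemma A.2, its deviation is at most $C\sqrt{(\log n)/K}\le C\eta$, except with probability $n^{-22}$.

Bound (II.5) is Proposition II.4. For (II.6), condition on the $z$ of one trial. Then $\sum_tz_tG_t/\|z\|$ is standard Gaussian, so Proposition II.4 applies to it. Both $\mathcal S$ and $g$ are linear, and $\|z\|\le2\sqrt K$ except with probability $e^{-K/2}$. A union bound over the $n^2$ trials gives (II.6).

*Every direction is found.* Condition on the data and on $G_1,\dots,G_K$, and assume (II.4). The trials are then independent. Fix $i$ and put $d_k\doteq\langle z,\gamma_k\rangle$. For $k\ne i$, Gaussian regression gives $d_k=\rho_kd_i+d_k'$. Here $|\rho_k|\le2\alpha$, the family $(d_k')$ is independent of $d_i$, and $\operatorname{Var}d_k'\le1+\alpha$.

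Let $u$ be a unit top eigenvector of $M(z)$. Call the trial *lucky for $i$* if
$$d_i\ge\sqrt{3\log n},\qquad\max_{k\ne i}|d_k'|\le\sqrt{2.2\log n},\qquad|\langle v_0,u\rangle|\ge\|v_0\|/n.$$
The first two events are independent and have probabilities at least $n^{-1.6}$ and $1/2$. Given $z$, the third has probability at least $1/2$. So every $i$ has a lucky trial, except with probability $n\exp(-n^{0.4}/4)$.

In a lucky trial, $|d_k|\le0.86\,d_i$ for all $k\neq i$. Write $M(z)=\operatorname{Diag}(d)+N$. If (II.6) holds, the top eigenvalue satisfies $\lambda\ge d_i-2\alpha$, and all other eigenvalues have magnitude at most $0.9\lambda$.

The eigenvalue equation reads $(\lambda-d_k)u_k=(Nu)_k$, and $\lambda-d_k\ge0.13$ for $k\ne i$. Thus the part of $u$ orthogonal to $e_i$ has norm at most $16\alpha$. After the power iteration, the tangent of the angle between $v$ and $\pm u$ is at most $n\cdot0.9^{20\log n}\le1/n$. Therefore $v_i^2\ge1-(20\alpha)^2$, and $\|v\|_4^4\ge1-\alpha$.

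*The selection is correct.* By (II.5), every unit $v$ satisfies $\|s(v)-\sum_kv_k^2\gamma_k\|\le\alpha$. With (II.4), this gives, for all unit $v,v'$,
$$\Big|\langle s(v),s(v')\rangle-\sum_kv_k^2v_k'^2\Big|\le4\alpha.\tag{II.7}$$
So the results of lucky trials pass the test $\|s(v)\|^2\ge1-5\alpha$.

Conversely, any $v$ that passes has $\max_kv_k^2\ge\|v\|_4^4\ge1-9\alpha$. It is therefore within $\sqrt{18\alpha}<0.005$ of some $\pm e_k$. For two vectors that pass, (II.7) shows that $\langle s(v),s(v')\rangle$ exceeds $1/2$ if they have the same index $k$, and is at most $22\alpha$ otherwise. Exactly one vector is thus kept for each index. ∎

It remains to show that the descent converges to the targets themselves, with no error floor.

**Proposition II.6.** *Let $0<t\le0.01$ and $\mu=3t$. If $q$ is a unit vector with $\|q-q_\star^i\|\le t$, then the normalization of (II.3) is within $t/2$ of $q_\star^i$.*

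*Proof.* Below, $o(1)$ tends to zero as $n\to\infty$, uniformly in all other quantities. Put
$$d\doteq q-q_\star^i,\qquad u\doteq Hq,\qquad w\doteq u-u_ie_i=(I-e_ie_i^*)Hd.$$
By Lemma II.2(a), $\|q_\star^i-e_i\|=o(1)$, $\|w\|\le(1+h)t$ and $u_i\ge0.9$.

Let $\chi(\sigma^2)\doteq\mathbb P[|\mathcal N(0,\sigma^2)|\le\mu]$. Gaussian integration by parts, conditionally on the support of $x$, gives
$$[\bar F_\mu(u)]_k=\theta u_k\chi_k,\qquad\chi_k\doteq\mathbb E\,\chi\Big(u_k^2+\sum_{l\ne k}\Omega_lu_l^2\Big).$$
For $k\ne i$, let $S\doteq\sum_{l\ne i,k}\Omega_lu_l^2$. Condition on $\Omega_i$ in $\chi_k$, and on $\Omega_k$ in $\chi_i$. The terms in which both coordinates are active cancel, leaving
$$\chi_k-\chi_i=(1-\theta)\lambda_k,\qquad\lambda_k\doteq\mathbb E\big[\chi(u_k^2+S)-\chi(u_i^2+S)\big].$$
Since $u_k^2+S\le\|w\|^2\le(1.1t)^2$, we have $\chi(u_k^2+S)\ge0.99$. Also $\chi(\sigma^2)\le\mu\le0.03$ whenever $\sigma\ge0.9$. Hence $\lambda_k\in[0.96,1]$ and $0\le\chi_i\le3t$. Setting $\lambda_i=1$, we obtain
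$$\bar F_\mu(u)=\theta\chi_iu+\delta\operatorname{Diag}(\lambda)w.$$

Let $P\doteq I-qq^*$. By Lemma II.2(c), the vector subtracted in (II.3) is
$$\delta^{-1}PHF_\mu(u)=\delta^{-1}\theta\chi_iPH^2q+PH\operatorname{Diag}(\lambda)w+o(1)\,t.$$
Because $Pq=0$, the first term has norm at most $9t\theta h/\delta=o(1)t$. The second term is within $(0.04+o(1))t$ of $Pw$.

Both $q$ and $q_\star^i$ are unit vectors, so $|\langle q,d\rangle|=|\langle q_\star^i,d\rangle|=\|d\|^2/2\le0.005t$. It follows that $\|w-d\|\le(0.005+o(1))t$ and $\|Pd-d\|\le0.005t$.

Altogether, the subtracted vector is within $(0.05+o(1))t\le t/2$ of $d$. So (II.3) is within $t/2$ of $q_\star^i$. Its norm is at least one, so normalizing it is a projection onto the unit ball and cannot increase this distance. ∎

*Proof of Theorem II.1.* The descent commutes with sign changes. By Proposition II.5, it starts within $0.01$ of the $n$ targets, up to sign. Proposition II.6 halves this bound at every step.

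Let $Q_\star$ hold the corresponding signed targets. Then $Q_\star^*H=\Pi D$, with $|D_{ii}|=1/\|H^{-1}e_i\|\in[1/2,2]$. Since $WA_0=Q^*H$, the final error is at most $2\sqrt n\cdot0.01\,\varepsilon/n\le\varepsilon$.

For the cost, note that $n^3\le\mathsf M(n,m)$.

- Preconditioning the two blocks costs $O(\mathsf M(n,m))$.
- By Horner's rule, Step 1 makes $O(Kr)=O(\log^2n)$ applications of $\mathcal T_1$ or $\mathcal T_2$.
- Step 2 never forms the matrices $M(z)$. We store all iterates as the columns of $V\in\mathbb R^{n\times n^2}$ and update
$$V\leftarrow K^{-1/2}\sum_tM_tV\operatorname{Diag}\big(z_t^{(1)},\dots,z_t^{(n^2)}\big).$$
This takes $O(\log^2n)$ products in all, each of cost $\mathsf M(n,n^2)\le\mathsf M(n,m)$.
- Step 3 takes $K$ more such products and $O(n^3K)$ scalar operations.
- Each round of Step 4 takes two products for all $n$ vectors together. ∎

## III. Complete Algorithm Pipeline and Main Results

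Theorem II.1 is accurate enough to reveal which coefficients vanish. Linear algebra then gives the exact factors. Put $\ell\doteq\lceil C_0n/\theta^2\rceil$.

> 1. **Estimating all rows.** Run the algorithm of Section II with $\varepsilon=m^{-10}$, obtaining $Q=[q_1,\dots,q_n]$ and $W$.
> 2. **Reading off zeros.** For each $i$, let $I_i$ consist of the first $\ell$ indices $j\le m$ with $|[Wy_j]_i|\le m^{-8}$. Fail if there are fewer.
> 3. **Rounding.** For each $i$, compute $\widehat q_i\doteq\big(q_iq_i^*+\sum_{j\in I_i}\bar y_j\bar y_j^*\big)^{-1}q_i$.
> 4. **Reconstructing the factors.** With $\widehat W\doteq[\widehat q_1,\dots,\widehat q_n]^*L^{-1}$, return $\widehat X=\widehat WY$ and $\widehat A=\widehat W^{-1}$.

### A. Recovering Complete Dictionaries

**Theorem III.1 (Main theorem: exact recovery).** *Let $A_0$ be any invertible matrix, and suppose*
$$\theta(1-\theta)\ge\frac1n,\qquad p\ge2m=2\Big\lceil\frac{C_0n^2}{\theta^2(1-\theta)^2}\Big\rceil.$$
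*With probability at least $1-Cn^{-10}$, the pipeline recovers $A_0$ and $X_0$ exactly. Its cost is at most*
$$\mathsf M(n,p)+O(\log^2n)\,\mathsf M(n,m)+O(\theta^{-2}n)\,\mathsf N(n).\tag{III.1}$$
*With fast matrix multiplication, this is at most $pn^{\omega-1+o(1)}$, uniformly in $\theta$.*

With schoolbook multiplication and fixed $\theta$, the cost is $2n^2p+O(n^4\log^2n)$. Once $p\gg n^2\log^2n$, this is asymptotically the cost of multiplying $Y$ by a known $A_0^{-1}$.

Two lemmas justify the middle steps of the pipeline.

**Lemma III.2 (Support).** *Fix $p'$ with $m\le p'\le p$. With probability at least $1-n^{-10}$, the following holds for every $W$ that satisfies the conclusion of Theorem II.1 with $\varepsilon=(p')^{-10}$. In the first $p'$ columns, an entry of $WY$ has magnitude at most $(p')^{-8}$ if and only if the corresponding entry of $\Pi X_0$ is zero.*

**Lemma III.3 (Rounding).** *With probability at least $1-Ce^{-cn}$, every row of $X_0$ has at least $\ell$ zeros in the first block, and the columns of $X_0$ at its first $\ell$ zeros have rank $n-1$.*

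*Proofs.* See Section VI-A. ∎

*Proof of Theorem III.1.* Work on the events of Theorem II.1 and the two lemmas, with $p'=m$. Relabel so that $\Pi=I$, and take $U=I$ as before.

The positive semidefinite matrix $S_i\doteq\sum_{j\in I_i}\bar y_j\bar y_j^*$ has kernel spanned by $q_\star^i$. Since $\langle q_i,q_\star^i\rangle\ne0$, the matrix $S_i+q_iq_i^*$ is positive definite. It maps $q_\star^i$ to $\langle q_i,q_\star^i\rangle q_i$, so $\widehat q_i=q_\star^i/\langle q_i,q_\star^i\rangle$. Hence $\widehat WA_0$ is an invertible diagonal matrix, and recovery is exact.

Each $S_i$ takes $\lceil\ell/n\rceil=O(\theta^{-2})$ square products, followed by one inversion. Adding the cost in Theorem II.1 and the final product gives (III.1). The last claim follows because $\theta^{-2}n\le p/n$, and because a product with $p$ columns splits into $O(p/n)$ square ones. ∎

### B. A Lower Bound for Exact Recovery

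It may seem obvious that computing $A_0^{-1}Y$ requires a matrix product. But the input is promised to have a sparse factorization, which makes it highly redundant. A direct reduction also fails, because producing a valid input already takes the multiplication one wants to perform. We avoid both difficulties by differentiating the algorithm along the set of valid inputs.

**Theorem III.4 (Main theorem: lower bound).** *Let $\theta n\ge100$ and $p\ge10n$. Suppose an algorithm is given $Y$ and the support $\Omega$. Suppose also that, for every orthogonal $A_0$, it returns $X_0$ up to row permutation and nonzero row scaling with probability at least $1/2$. Then its cost is at least*
$$c\,\theta^2\,\mathsf R(n,p)/\log^2p.$$

*Proof.* See Section VI-B. ∎

**Corollary III.5 (The exponent of dictionary recovery).** *Fix $\theta\in(0,1)$ and $a\ge2$, and let $p=\Theta(n^a)$ with $p\ge2m$.*

*(a) The optimal cost of exact recovery lies between $n^{\omega(a)-o(1)}$ and $n^{\max\{\omega(a),\,\omega+1\}+o(1)}$. For $a\ge\omega$, it equals $n^{\omega(a)+o(1)}$.*

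*(b) The support of $X_0$, and a matrix $W$ as in Theorem II.1 with $\log(1/\varepsilon)=n^{o(1)}$, can be found at cost $n^{\omega(a)+o(1)}$.*

*(c) Suppose an algorithm that is told $\Omega$ achieves exact recovery with probability at least $2/3$ for every invertible $A_0$. Then an algorithm that is not told $\Omega$ does so with probability at least $2/3-o(1)$, at $n^{o(1)}$ times the cost.*

*Proof.* Part (a) combines the two main theorems with $\omega(a)\ge a+1$. Part (b) follows from Theorem II.1 and Lemma III.2 with $p'=p$.

For (c), find the support by (b), and shuffle its rows uniformly at random. Outside an event of probability $o(1)$, the result is the support of $\Pi X_0$, where $\Pi$ is uniform and independent of $X_0$. Since $Y=(A_0\Pi^*)(\Pi X_0)$, this is a valid input for the given algorithm. By Theorem III.4, that algorithm already costs $n^{\omega(a)-o(1)}$. ∎

In particular, part (a) determines the exponent at every polynomial sample size covered by the main theorems of [1], for fixed $\theta$.

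## IV. Discussion

For $2\le a<\omega$, our upper and lower exponents for exact recovery may differ, by at most $\omega-a$. The gap comes entirely from the $n$ linear systems in the rounding step. By Corollary III.5(c), closing it is a question about linear algebra with a known support. If $\omega=2$, there is no gap, and exact recovery takes almost linear time $(np)^{1+o(1)}$.

The lower bound concerns exact algebraic computation, and it does not apply to approximate output. Independence of $\kappa(A_0)$ is also a statement about exact arithmetic. In floating point, the working precision would have to grow with $\log\kappa(A_0)$.

Our sample bound is designed for linear sparsity. When $\theta\to0$ it deteriorates, and for $\theta=O(n^{-1/2})$ the methods of [2], [3] use far fewer samples. We have not optimized the constants or tested the algorithm numerically.

## V. Proofs of Technical Results for Section II

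Put $Z_j\doteq x_jx_j^*-\theta I$, and write $Z\otimes Z$ for the operator $M\mapsto\langle Z,M\rangle Z$. By (I.1),
$$\mathcal C\doteq\mathbb E[Z_j\otimes Z_j]=2\theta^2\,\mathrm{Id}+3\delta\,\mathcal D,\qquad\|\mathcal C\|\le3\theta.$$

### A. Proof of Lemma II.2

*Part (a).* Let $\bar Z\doteq\frac1m\sum_{j\in J_1}Z_j$. Lemma A.3 and (II.1) give $\|\bar Z\|\le C\eta\delta/\sqrt n$. Since $H=(I+\bar Z/\theta)^{-1/2}$, the claim follows.

We record a consequence. The operator $\mathcal H(M)\doteq HMH$ satisfies $\|\mathcal H-\mathrm{Id}\|\le3h$, so
$$\|\mathcal H\mathcal C\mathcal H-\mathcal C\|\le C\theta h\le C\eta\delta/\sqrt n.\tag{V.1}$$

*Part (b).* We apply Theorem A.4 to the $Z_j$ in $\mathrm{Sym}_n$, whose dimension $N$ lies in $[n^2/2,n^2]$. Lemma A.1 gives the required bound on marginals. Also $\|Z_j\|_F\le\|x_j\|^2+\sqrt n$, and the chi-square tail bound gives
$$\mathbb P\Big[\max_{j\in J_1}\|x_j\|^2>8n\Big]\le me^{-2n}\le e^{-\sqrt N}.$$
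Hence, with probability at least $1-2e^{-cn}$,
$$\Big\|\frac1m\sum_{j\in J_1}Z_j\otimes Z_j-\mathcal C\Big\|\le\frac{Cn}{\sqrt m}\le C\eta\delta.$$

By the definition of $H$, we have $\bar y_j\bar y_j^*-\theta I=\mathcal H(Z_j-\bar Z)$. Therefore
$$3\delta\,\mathcal T_1+2\theta^2\,\mathrm{Id}=\mathcal H\Big(\frac1m\sum_{j\in J_1}Z_j\otimes Z_j-\bar Z\otimes\bar Z\Big)\mathcal H.$$
Here $\|\bar Z\otimes\bar Z\|=\|\bar Z\|_F^2\le C\eta^2\delta^2$. By (V.1), the right side is within $C\eta\delta$ of $\mathcal C$. Subtract $2\theta^2\,\mathrm{Id}$ and divide by $3\delta$.

*Part (c).* Let $\mathcal F$ be the class of indicators $\mathbb 1\{u^*x>b\}$, which includes the constant function one. By Sauer's lemma, it realizes at most $(m+1)^{n+1}$ patterns on $m$ points. For a unit vector $v$, set
$$S_v\doteq\sup_{f\in\mathcal F}\sum_{j\in J_1}\big(f(x_j)v^*x_j-\mathbb E[f(x)v^*x]\big).$$
Symmetrize with independent signs $\epsilon_j$. For $\lambda>0$ with $\lambda^2\le1/8$,
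$$\begin{aligned}\mathbb Ee^{\lambda S_v}&\le\mathbb E\exp\Big(2\lambda\sup_f\sum_j\epsilon_jf(x_j)v^*x_j\Big)\\&\le(m+1)^{n+1}\,\mathbb E\exp\Big(2\lambda^2\sum_j(v^*x_j)^2\Big)\le(m+1)^{n+1}e^{4\lambda^2m}.\end{aligned}$$
The last step holds because $v^*x_j$ is Gaussian with variance at most one, given its support.

Take $\lambda^2=n(\log m)/m$. Markov's inequality gives $\mathbb P[S_v>7\sqrt{mn\log m}]\le m^{-n}$. A union bound over a $1/2$-net of size $5^n$ shows that, except with probability $(5/m)^n$,
$$\sup_{f\in\mathcal F}\Big\|\frac1m\sum_{j\in J_1}f(x_j)x_j-\mathbb E[f(x)x]\Big\|\le14\sqrt{\frac{n\log m}m}\le C\delta\sqrt{\frac{\log n}n}.$$
Finally, $\psi_\mu(s)=\int_{-\mu}^{\mu}\big(\mathbb 1\{s>b\}-\tfrac12\big)\,db$. Integrating the last bound over $b$ proves (c). ∎

### B. Proof of Lemma II.3

The matrix $H$ is fixed, and the columns in $J_2$ are independent of it. For $j\in J_2$, write
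$$V_j\doteq\bar y_j\bar y_j^*-\theta I=\mathcal H(Z_j)+\Delta,\qquad\Delta\doteq\theta(H^2-I).$$
By Lemma II.2(a), $\|\Delta\|\le C\eta\delta/\sqrt n$ and $\|\Delta\|_F\le C\eta\delta$. Put $\xi_j\doteq\langle V_j,M\rangle$. It suffices to show that $\frac1m\sum_j\xi_jV_j$ is within $C\eta\delta$ of $\mathcal C(M)$ in operator norm.

*Expectation.* We have $\mathbb E[\xi_jV_j]=\mathcal H\mathcal C\mathcal H(M)+\langle\Delta,M\rangle\Delta$. By (V.1) and $\|M\|_F\le5\sqrt n$, this is within $C\eta\delta$ of $\mathcal C(M)$.

*Truncation.* Fix a unit vector $v$ and put $\zeta_j\doteq v^*V_jv$. Lemma A.1 gives $\|\xi_j\|_{\psi_1}\le C\sqrt n$ and $\|\zeta_j\|_{\psi_1}\le C$. Choose $b=C\sqrt n\log n$ so that $\mathbb P[|\xi_j|>b]\le n^{-30}$, and let $\tilde\xi_j\doteq\xi_j\mathbb 1\{|\xi_j|\le b\}$.

With probability at least $1-n^{-25}$, we have $\tilde\xi_j=\xi_j$ for all $j$. This event does not depend on $v$. By Cauchy–Schwarz, truncation changes $\mathbb E[\xi_j\zeta_j]$ by at most $C\sqrt n\cdot n^{-15}\le n/\sqrt m$.

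*Concentration.* For integers $k\ge2$,
$$\mathbb E|\tilde\xi_j\zeta_j|^k\le b^{k-2}(\mathbb E\xi_j^4)^{1/2}(\mathbb E\zeta_j^{2k})^{1/2}\le k!\,Cn\,(Cb)^{k-2}.$$
Apply Lemma A.2 with $s=C'n/\sqrt m$, noting that $bs\le n$ for large $n$. If the absolute constant $C'$ is large enough, the average of $\tilde\xi_j\zeta_j$ deviates from its mean by more than $s$ with probability at most $2e^{-4n}$.

A union bound over a $1/4$-net of size $9^n$ now gives
$$\Big\|\frac1m\sum_{j\in J_2}\xi_jV_j-\mathbb E[\xi_jV_j]\Big\|\le\frac{Cn}{\sqrt m}\le C\eta\delta,$$
with total failure probability at most $n^{-21}$. ∎

## VI. Proofs of Technical Results for Section III

### A. Proofs of Lemmas III.2 and III.3

*Proof of Lemma III.2.* Recall that $p'\ge n^2$, and that a standard Gaussian has magnitude below $s$ with probability at most $s$. So with probability at least $1-n^{-10}$, the first $p'$ columns of $X_0$ have norm at most $p'$, and all their nonzero entries have magnitude at least $(p')^{-7}$.

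On these columns, the entries of $WY-\Pi DX_0$ have magnitude at most $(p')^{-9}$. The nonzero entries of $\Pi DX_0$ have magnitude at least $(p')^{-7}/2$. The threshold $(p')^{-8}$ separates the two cases. ∎

*Proof of Lemma III.3.* The number of zeros of row $i$ in the first block is binomial with mean $(1-\theta)m\ge n\ell/2$. By Chernoff's bound, it is at least $\ell$ except with probability $e^{-n}$.

Condition on row $i$. On the columns at its first $\ell$ zeros, the other rows form an $(n-1)\times\ell$ BG matrix $X'$. By Lemma A.3,
$$\|X'X'^*/\ell-\theta I\|\le C\eta\theta<\theta,$$
except with probability $2e^{-n}$. Hence $X'$ has rank $n-1$. Take a union bound over $i$. ∎

### B. Proof of Theorem III.4

We need two lemmas. The first is Strassen's observation [16], with square roots included.

**Lemma VI.1.** *Let a straight-line program with $T$ operations compute a map $F$. Suppose that at the input $Y$ all its divisors are nonzero and all its radicands are positive. Then $F$ is analytic near $Y$, and*
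$$F(Y+E)=F(Y)+\Lambda(E)+\sum_{k\le T}a_k(E)\,b_k(E)\,N_k+O(\|E\|^3)$$
*for a linear map $\Lambda$, linear forms $a_k,b_k$ and constant matrices $N_k$.*

*Proof.* Let subscripts denote homogeneous Taylor terms at $Y$. Then:

- if $w=uv$, we have $w_2=u_0v_2+v_0u_2+u_1v_1$;
- if $w=u/v$, we have $w_2=(u_2-w_0v_2-w_1v_1)/v_0$;
- if $w=\sqrt u$, we have $w_2=(u_2-w_1^2)/(2w_0)$.

Thus each operation enlarges the span of the quadratic terms by at most one product of two linear forms. ∎

The second lemma says that a constant fraction of a matrix product is almost as hard as the whole.

**Lemma VI.2.** *Let $\mathcal U\subseteq\mathbb R^{n\times p}$ be the space of matrices supported on a fixed pattern with at least $\rho n$ positions in each column. Let $\mathcal V\subseteq\mathbb R^{n\times p}$ be any subspace of dimension at least $\rho np$. Suppose the form $\langle V,BZ\rangle$, restricted to $Z\in\mathcal U$ and $V\in\mathcal V$, has rank at most $R$. Then*
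$$\mathsf R(n,p)\le R\,\nu^2,\qquad\nu\doteq1+\lfloor\rho^{-1}\log(np)\rfloor.$$

*Proof.* We first prove a covering statement. Suppose a random subspace $\mathcal W\subseteq\mathbb R^{n\times p}$ has an orthogonal projector satisfying $\mathbb EP_{\mathcal W}\succeq\rho I$. We claim that some $\nu$ of its realizations span the whole space.

Let $P$ project onto the orthogonal complement of the span obtained so far. Adding $\mathcal W$ raises the dimension by
$$\operatorname{rank}(PP_{\mathcal W})\ge\operatorname{tr}(PP_{\mathcal W}P).$$
The right side has mean at least $\rho\operatorname{rank}P$. So some realization multiplies the codimension by at most $1-\rho$. After $\nu$ steps the codimension is below one, which proves the claim.

Now let $\Pi$ be a uniform row permutation. The operator $\mathbb EP_{\Pi\mathcal U}$ is diagonal, with entries at least $\rho$. Hence $\nu$ of the spaces $\Pi\mathcal U$ span $\mathbb R^{n\times p}$. Since $B(\Pi Z)=(B\Pi)Z$, the form has rank at most $R$ on each of them, with $\mathcal V$ unchanged. Splitting $Z$ linearly among these spaces gives rank at most $R\nu$ for unrestricted $B,Z$ and $V\in\mathcal V$.

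Next let $\Pi_1,\Pi_2$ be independent uniform signed permutation matrices. Averaging $P_{\Pi_1\mathcal V\Pi_2}$ over the signs removes its off-diagonal entries, and averaging over the permutations equalizes its diagonal. Thus
$$\mathbb EP_{\Pi_1\mathcal V\Pi_2}=\frac{\dim\mathcal V}{np}I\succeq\rho I.$$
Since $\langle\Pi_1V\Pi_2,BZ\rangle=\langle V,(\Pi_1^*B)(Z\Pi_2^*)\rangle$, the form has rank at most $R\nu$ on each space $\Pi_1\mathcal V\Pi_2$. Splitting $V$ among $\nu$ of these spaces finishes the proof. ∎

*Proof of Theorem III.4.* Let $T$ be the cost. Writing the output alone forces $T\ge np$.

*1) Fixing the support and the random draws.* Put $n'\doteq\lfloor n/2\rfloor$. Call rows $1,\dots,n'$ the top rows and rows $n'+1,\dots,2n'$ the bottom rows. Call a column of $\Omega$ *good* if it has at least $\theta n'/2$ ones in each of the two groups.

By Chernoff's bound, a column is bad with probability at most $2e^{-6}$. By Markov's inequality, at least $0.6p$ columns are good with probability above $0.9$.

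Draw $A_0$ from Haar measure on $SO(n)$. By Fubini's theorem, we can fix such an $\Omega$, and the random draws of the algorithm, so that it succeeds on a set of pairs $(A,X)$ of positive measure in the analytic manifold $SO(n)\times\mathbb R^\Omega$.

Choose one *pivot* position in each nonempty row of $\Omega$. Let $J$ be the set of good columns that contain no pivot. Then $p'\doteq|J|\ge0.6p-n\ge p/2$.

*2) Passing to an analytic identity.* There are finitely many computation paths, output permutations, and choices of which radicands vanish. So all three are constant on a set $\mathcal E$ of successful pairs that still has positive measure. We may also assume that all pivot entries are nonzero on $\mathcal E$.

Take the straight-line program along this path, and replace the square roots that vanish on $\mathcal E$ by the constant zero. Undo the output permutation, and divide each nonempty row by its pivot entry. The resulting program $F$ has at most $2T$ operations, and
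$$F(AX)=D(X)^{-1}X\qquad\text{for }(A,X)\in\mathcal E.\tag{VI.1}$$
Here $D(X)$ is the diagonal matrix of pivot entries, with a one for each empty row.

Fix a density point $(A,X)\in\mathcal E$. By Lemma VI.1, $F$ is analytic on a full neighborhood of $AX$ in $\mathbb R^{n\times p}$. An analytic function on a ball that vanishes on a set of positive measure vanishes identically. Therefore (VI.1) holds on a neighborhood of $(A,X)$ in $SO(n)\times\mathbb R^\Omega$.

*3) Differentiating.* Let $B$ be skew-symmetric, and let $Z$ be supported on the positions of $\Omega$ in the columns $J$. Adding a multiple of $Z$ does not change the pivots. So for small $s,t$,
$$D(X)\,F\big(Ae^{sB}(X+tZ)\big)=X+tZ.$$
Expand the left side by Lemma VI.1, absorbing the constant $D(X)$ into $\Lambda$ and the $N_k$. The increment of the input is
$$E=sABX+tAZ+stABZ+O(s^2).$$
Comparing the coefficients of $t$ and of $st$ gives
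$$\Lambda(AZ)=Z,\tag{VI.2}$$
$$\Lambda(ABZ)=-\sum_{k\le2T}\big[a_k(ABX)\,b_k(AZ)+a_k(AZ)\,b_k(ABX)\big]N_k.\tag{VI.3}$$
Since $A$ and $X$ are fixed, (VI.3) computes the bilinear map $(B,Z)\mapsto\Lambda(ABZ)$ with $4T$ products.

*4) Extracting a matrix product.* For any $B'\in\mathbb R^{n'\times n'}$, let $B$ have $B'$ as its (top, bottom) block, $-B'^*$ as its (bottom, top) block, and zeros elsewhere. Let $Z$ vanish outside the bottom rows and the columns $J$, and call that block $Z'$. Then $Z'$ ranges over a coordinate subspace $\mathcal U\subseteq\mathbb R^{n'\times p'}$ with at least $\theta n'/2$ positions in each column.

We have $BZ=\iota(B'Z')$, where $\iota$ places a block in the top rows and the columns $J$. Define $\Gamma(\cdot)\doteq\Lambda(A\,\iota(\cdot))$. By (VI.2), $\Gamma$ is injective on the blocks supported on the corresponding part of $\Omega$. So the range $\mathcal V$ of its adjoint has dimension at least $\theta n'p'/2$.

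Each $V\in\mathcal V$ equals $\Gamma^*(\tilde V)$ for some $\tilde V$ depending linearly on $V$, and then
$$\langle V,B'Z'\rangle=\langle\tilde V,\Lambda(ABZ)\rangle.$$
By (VI.3), this restricted form has rank at most $4T$. Lemma VI.2 with $\rho=\theta/2$ gives $\mathsf R(n',p')\le CT\theta^{-2}\log^2p$.

Finally, $n\le3n'$ and $p\le2p'$, so block multiplication gives $\mathsf R(n,p)\le18\,\mathsf R(n',p')$. ∎

## Appendix: Technical Tools Used in the Proofs

**Lemma A.1 (Hanson–Wright; see [21, Ch. 6]).** *If $x$ has i.i.d. BG entries and $M$ is symmetric, then $\|x^*Mx-\theta\operatorname{tr}M\|_{\psi_1}\le C\|M\|_F$.*

**Lemma A.2 (Bernstein; see [22, Thm. 2.10]).** *Let $\xi_1,\dots,\xi_m$ be i.i.d., with $\mathbb E|\xi_1|^k\le k!\,\sigma^2b^{k-2}/2$ for all integers $k\ge2$. Then*
$$\mathbb P\Big[\Big|\frac1m\sum_j\xi_j-\mathbb E\xi_1\Big|\ge s\Big]\le2\exp\Big(-\frac{ms^2}{2\sigma^2+2bs}\Big).$$
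*If $\|\xi_1\|_{\psi_1}\le b$, the hypothesis holds with $\sigma=2b$.*

**Lemma A.3.** *If $X$ is a $d\times\ell$ BG matrix with $d\le n\le\ell$, then $\|XX^*/\ell-\theta I\|\le C\sqrt{n/\ell}$ with probability at least $1-2e^{-n}$.*

*Proof.* Apply Lemmas A.1 and A.2 with $M=vv^*$, for $v$ in a $1/4$-net of the sphere of size $9^d$. The norm of a symmetric matrix is at most twice the largest magnitude of its quadratic form on such a net. ∎

**Theorem A.4 ([23, Thm. 1]).** *Let $Z_1,\dots,Z_m$ be independent centered random vectors in $\mathbb R^N$, with $N\le m$, and let $b_1,b_2\ge1$. Suppose that $\|\langle Z_j,v\rangle\|_{\psi_1}\le b_1$ for all $j$ and all unit $v$, and that*
$$\mathbb P\Big[\max_j\|Z_j\|>b_2\sqrt N\,(m/N)^{1/4}\Big]\le e^{-\sqrt N}.$$
*Then, with probability at least $1-2e^{-c\sqrt N}$,*
$$\sup_{\|v\|=1}\Big|\frac1m\sum_j\big(\langle Z_j,v\rangle^2-\mathbb E\langle Z_j,v\rangle^2\big)\Big|\le C(b_1+b_2)^2\sqrt{N/m}.$$
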